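# Determinantal Processes and Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hough, Krishnapur, Peres and Virág proved that a determinantal process with a Hermitian trace-class kernel is a mixture of projection processes, in which each eigenfunction is kept independently with probability equal to its eigenvalue. We give a short proof that rests on the linearity of a determinant in its rows. To each eigenfunction we attach one particle. The labelled particles have consistent complex-valued joint densities, and discarding an eigenfunction amounts to discarding its particle. A single identity then gives both the existence of the projection processes and the mixture formula, in finite or infinite rank. The method also proves the geometric mixture theorem for permanental processes with non-negative definite trace-class kernels.

## 1. Introduction

Determinantal and permanental processes originate in Macchi's description [11] of fermions and bosons; see Soshnikov [14] and Lyons [10] for surveys. Although the points of a determinantal process repel each other, their number behaves as if they were independent. This was found by Bapat [2] for spanning trees and by Shirai and Takahashi [13] in general. Hough, Krishnapur, Peres and Virág [4] traced it to a statement about the whole process:

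> *To sample a determinantal process with a Hermitian trace-class kernel, toss one coin for each eigenfunction, and then sample the projection process of the eigenfunctions whose coins came up heads.*

Our purpose is to simplify the proof of this theorem.

Throughout, $\Lambda$ is a locally compact Polish space with a Radon measure $\mu$, and

$$K(x,y)=\sum_k\lambda_k\,\phi_k(x)\overline{\phi_k(y)},\qquad \lambda_k\ge0,\quad \sum_k\lambda_k<\infty, \tag{1}$$

where $(\phi_k)$ is a finite or countable orthonormal family in $L^2(\mu)$. The function $\sum_k\lambda_k|\phi_k|^2$ is integrable, and we set every $\phi_k$ equal to zero on the null set where it is infinite. By the Cauchy–Schwarz inequality, (1) then converges absolutely everywhere.

A **configuration** is a locally finite multiset in $\Lambda$, and a **point process** is a random configuration. The process is **simple** if it almost surely has no repeated points. A **test function** is a real function $f$ of a finite configuration such that $f(\{x_1,\dots,x_m\})$ is Borel on $\Lambda^m$ for each $m$. Sums over $A\subset\mathcal X$ run over all finite subconfigurations, including the empty one, with repeated points treated as different particles.

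**Definition 1.** Symmetric functions $\rho_m\ge 0$ are the **joint intensities** of $\mathcal X$ if, for every test function $f\ge0$,

$$\mathbf E\sum_{A\subset\mathcal X}f(A)=f(\emptyset)+\sum_{m\ge1}\frac1{m!}\int_{\Lambda^m}f(\{x_1,\dots,x_m\})\,\rho_m\,d\mu^m. \tag{2}$$

The process is **determinantal** with kernel $K$ if it is simple and $\rho_m=\det(K(x_i,x_j))_{i,j\le m}$ for all $m$. It is **permanental** with kernel $K$ if $\rho_m=\operatorname{per}(K(x_i,x_j))_{i,j\le m}$ for all $m$.

**Remark 2.** Equation (2) says that $\rho_m$ is the mean density of ordered $m$-tuples of different particles, as in [4, Remark 2]. For determinantal processes it is equivalent to require this only on products of disjoint sets, as in [4, Definition 1]. Indeed, $\rho_m$ vanishes on the diagonals, and off the diagonals such products form a generating $\pi$-system, with countably many relatively compact members covering the space.

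For a finite set $S$ of indices, write

$$K_S(x,y)=\sum_{k\in S}\phi_k(x)\overline{\phi_k(y)},\qquad \lambda_S=\prod_{k\in S}\lambda_k .$$

Here is the main theorem. We prove the existence of all the processes that it mentions.

**Theorem 3 ([4, Theorem 7]).** *Let $K$ be as in (1), with every $\lambda_k\in[0,1]$. Let $I_k$ be independent Bernoulli$(\lambda_k)$ variables, and put $J=\{k:I_k=1\}$, which is almost surely finite.*

1. *For each finite $S$ there is a determinantal process $\mathcal X_S$ with kernel $K_S$, and it has exactly $|S|$ points.*
2. *The process $\mathcal X_J$, which given $J=S$ has the law of $\mathcal X_S$, is determinantal with kernel $K$.*
3. *Every determinantal process $\mathcal X$ with kernel $K$ has the law of $\mathcal X_J$. In particular, $\mathcal X(\Lambda)\overset d=\sum_kI_k$.*

For the permanental counterpart, let $\alpha=(\alpha_k)$ be non-negative integers with finite sum $|\alpha|=m$. Write $\alpha!=\prod_k\alpha_k!$ and $\lambda^\alpha=\prod_k\lambda_k^{\alpha_k}$. Let $\Phi_\alpha(x_1,\dots,x_m)$ be the permanent of the matrix in which the row $(\phi_k(x_1),\dots,\phi_k(x_m))$ occurs $\alpha_k$ times.

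**Theorem 4 ([4, Theorem 10]).** *Let $K$ be as in (1). For each $\alpha$ with $|\alpha|=m$, the function*

$$q_\alpha=\frac{|\Phi_\alpha|^2}{m!\,\alpha!}$$

*is a probability density on $\Lambda^m$. Let $\mathcal Z_\alpha$ be the configuration formed by a sample from it, and let $\gamma_k$ be independent geometric variables on $\{0,1,\dots\}$ with means $\lambda_k$. Then the mixture $\mathcal Z_\gamma$ is permanental with kernel $K$, and every permanental process with kernel $K$ has its law.*

The proof of Theorem 3 in [4] has five parts. Projection processes are constructed by a double expansion over permutations and the Cauchy–Binet formula. Their number of points is identified. The joint intensities are averaged by two more applications of Cauchy–Binet. A limit is taken in the rank. Finally, a uniqueness theorem for joint intensities is quoted.

Later accounts shorten the averaging step. Kulesza and Taskar [8] use multilinearity on a finite ground set, and Lyons [10, §2.5] gives one argument by exterior algebra and another by dilation. The projection processes still need their own treatment. In the continuous setting, [10, §3.3] obtains them by the double expansion and Cauchy–Binet. Gottlieb [3] instead builds the mixture as a density operator on Fock space and uses its correlation operators.

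In the proof below, the construction and the averaging are the same identity, equation (8). It expresses the fact that a subset of labelled particles is specified by a subset of the labels. We need no Cauchy–Binet formula, exterior algebra, Fredholm determinant or finite-rank approximation, and uniqueness is proved directly by inclusion–exclusion.

The individual devices have precedents. Replacing one of two determinants by its diagonal term under a symmetric integral is the classical step behind Andréief's identity [1]. The closest relative of Lemma 6(a) is the *reducibility* of the signed determinantal weights that Katori [5, Lemma 2.1] uses for noncolliding diffusions. The row expansion in Lemma 6(b) appears, in wedge notation, in the first proof of [10, Theorem 2.11]. Summation over subconfigurations and its inversion are due to Lenard [9] and to Kondratiev and Kuna [6], and uniqueness by inclusion–exclusion is also noted in [3]. What we add is the observation that the terms of the row expansion, labelled by eigenfunctions, themselves form a consistent family, which reduces the theorem to thinning.

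## 2. Determinantal processes

A two-point process shows the objects that we shall use.

**Example 5 (Two points on a circle).** Let $\mu$ be the uniform probability measure on the unit circle, with $\phi_1(z)=1$ and $\phi_2(z)=z$. The projection process has density $\frac12|y_1-y_2|^2$. This is the symmetrization of $1-\overline{y_1}y_2$, so the two functions give the same integral to any function of the unordered pair. The second one is not real, but integrating out $y_2$ leaves $|\phi_1(y_1)|^2$ and integrating out $y_1$ leaves $|\phi_2(y_2)|^2$.

### *One particle for each eigenfunction*

For a finite set $S$ of indices and $y=(y_k)_{k\in S}\in\Lambda^S$, define

$$w_S(y)=\det\Big(\phi_k(y_k)\overline{\phi_l(y_k)}\Big)_{k,l\in S},\qquad w_\emptyset=1. \tag{3}$$

We call $y_k$ the position of particle $k$. Row $k$ depends only on $y_k$ and has integrable entries, so $w_S$ is integrable. If $|S|=m$, let $p_S(x_1,\dots,x_m)$ be the average of $w_S$ over the $m!$ ways of placing the particles at $x_1,\dots,x_m$.

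**Lemma 6.** *(a) For $k\in S$, we have $\int w_S\,d\mu(y_k)=w_{S\setminus\{k\}}$.*

*(b) For $K$ as in (1),*

$$\det(K(x_i,x_j))_{i,j\le m}=m!\sum_{|S|=m}\lambda_S\,p_S(x_1,\dots,x_m). \tag{4}$$

*Proof.* (a) By orthonormality, integration over $y_k$ turns row $k$ into $(\delta_{kl})_{l\in S}$. Expand along this row.

(b) Insert the absolutely convergent series (1) and use linearity in each row:

$$\det(K(x_i,x_j))=\sum_{k_1,\dots,k_m}\Big(\prod_i\lambda_{k_i}\phi_{k_i}(x_i)\Big)\det\Big(\overline{\phi_{k_i}(x_j)}\Big)_{i,j}. \tag{5}$$

A term with a repeated index has two equal rows and vanishes. In any other term, transpose the matrix and move the factor $\phi_{k_i}(x_i)$ into row $i$. The result is $\lambda_Sw_S$ for $S=\{k_1,\dots,k_m\}$, with particle $k_i$ placed at $x_i$. $\square$

*Proof of Theorem 3.* Applied to the kernel $K_S$ with $m=|S|$, equation (4) reads $m!\,p_S=\det(K_S(x_i,x_j))$. This is a Gram determinant, so it is non-negative, and it vanishes when two points coincide. By Lemma 6(a), $\int p_S=\int w_S=1$.

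Let $\mathcal X_S$ be the set of $|S|$ distinct points sampled from the density $p_S$, and write $y_S=\{y_k:k\in S\}$. Test functions ignore labels, so for bounded $f$,

$$\mathbf Ef(\mathcal X_S)=\int f(y_S)\,w_S\,d\mu^S. \tag{6}$$

Substituting (4) into (2), we see that a simple process $\mathcal X$ is determinantal with kernel $K$ if and only if

$$\mathbf E\sum_{A\subset\mathcal X}f(A)=\sum_{S\text{ finite}}\lambda_S\,\mathbf Ef(\mathcal X_S)\qquad\text{for all test functions }f\ge0. \tag{7}$$

**Existence and mixing.** For finite $T$ and bounded $f$, equation (6) and Lemma 6(a) give

$$\mathbf E\sum_{A\subset\mathcal X_T}f(A)=\sum_{S\subset T}\int f(y_S)\,w_T\,d\mu^T=\sum_{S\subset T}\mathbf Ef(\mathcal X_S). \tag{8}$$

By monotone convergence, the two ends agree for all $f\ge0$. This is (7) for the kernel $K_T$, which proves part 1. Now average over $T=J$, which is almost surely finite because $\mathbf E|J|=\sum_k\lambda_k<\infty$. Since $\mathbf P(S\subset J)=\lambda_S$, we obtain (7) for the kernel $K$, which proves part 2.

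**Uniqueness.** Suppose that $\mathcal X$ satisfies (7). Then

$$\mathbf E\sum_{A\subset\mathcal X}2^{|A|}=\prod_k(1+2\lambda_k)<\infty, \tag{9}$$

so $\mathcal X$ is almost surely finite. Given a test function $F$ with $|F|\le1$, put $f(A)=\sum_{B\subset A}(-1)^{|A|-|B|}F(B)$. Then $|f(A)|\le2^{|A|}$, and $F(\mathcal X)=\sum_{A\subset\mathcal X}f(A)$ by inclusion–exclusion. By (9), we may apply (7) to the positive and negative parts of $f$ and subtract. This gives

$$\mathbf EF(\mathcal X)=\sum_S\lambda_S\,\mathbf Ef(\mathcal X_S).$$

The same formula holds for $\mathcal X_J$, which also satisfies (7). Hence $\mathcal X\overset d=\mathcal X_J$, and the latter has $|J|=\sum_kI_k$ points. $\square$

### *Applications*

Whenever the off-diagonal entries in (3) integrate to zero, the labelled particles become independent in the ordinary sense.

**Corollary 7.** *Let $\mathcal X$ and $J$ be as in Theorem 3. Let $h$ be a Borel map from $\Lambda$ to a Polish space such that*

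$$\int_{h^{-1}(B)}\phi_k\overline{\phi_l}\,d\mu=0\qquad\text{for all Borel }B\text{ and all }k\ne l. \tag{10}$$

*Let $\xi_k$ have density $|\phi_k|^2$, independently of each other and of $J$. Then the multiset $h(\mathcal X)$ has the law of $\{h(\xi_k):k\in J\}$.*

*Proof.* Integrating row $k$ of (3) over $h^{-1}(B_k)$, for each $k\in S$, leaves a diagonal matrix with determinant $\prod_{k\in S}\mathbf P(h(\xi_k)\in B_k)$. Complex measures that agree on rectangles are equal. Thus $h$, applied to each coordinate, maps $w_S\,d\mu^S$ to the law of $(h(\xi_k))_{k\in S}$. Now use (6) and Theorem 3. $\square$

**Example 8.** If $\Lambda$ is partitioned into finitely many cells, on each of which the $\phi_k$ are orthogonal, let $h$ record the cell. This gives the description of the counts by independent balls in [4, Proposition 9].

If $\mu$ is rotation invariant on $\mathbb C$ and $\phi_k(z)=c_kz^k$, then (10) holds for $h(z)=|z|$. This gives the independence of the moduli, due to Kostlan [7] for the Ginibre ensemble and extended in [4, Theorem 26]. If also $0\le k<M$ for all $k$, then rotation by $2\pi/M$ shows that (10) holds for $h(z)=z^M$. This gives the independence of high powers, found by Rains [12] for unitary matrices.

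## 3. Permanental processes

We now allow several particles for each eigenfunction. A label is a pair $u=(k,a)$ with $a$ a positive integer. We call $k$ its type and write $\phi_u=\phi_k$. If a finite set $S$ contains $\alpha_k$ labels of type $k$ for each $k$, define

$$v_S(y)=\frac1{\alpha!}\operatorname{per}\Big(\phi_u(y_u)\overline{\phi_{u'}(y_u)}\Big)_{u,u'\in S},\qquad v_\emptyset=1.$$

*Proof of Theorem 4.* Let $u\in S$ have type $k$. Integration over $y_u$ turns row $u$ into the indicator of the $\alpha_k$ columns of type $k$. These columns are identical, so expansion along row $u$ gives $\alpha_k$ equal terms, and

$$\int v_S\,d\mu(y_u)=v_{S\setminus\{u\}}. \tag{11}$$

In particular, $\int v_S=1$. Taking a factor out of each row gives $v_S=\overline{\Phi_\alpha}\,\prod_u\phi_u(y_u)/\alpha!$. Here $\Phi_\alpha$ is symmetric, and the product symmetrizes to $\Phi_\alpha/|\alpha|!$. So $v_S$ symmetrizes to $q_\alpha$. Hence $q_\alpha$ is a probability density, and $\mathbf Ef(\mathcal Z_\alpha)=\int f(y_S)\,v_S\,d\mu^S$ for bounded $f$.

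Expansion (5) holds with permanents on both sides. Group the lists $(k_1,\dots,k_m)$ by the numbers $\beta_k$ of occurrences of each index $k$. Within a group the last factor is $\overline{\Phi_\beta}$, and the products $\prod_i\phi_{k_i}(x_i)$ add up to $\Phi_\beta/\beta!$. Therefore

$$\operatorname{per}(K(x_i,x_j))_{i,j\le m}=m!\sum_{|\beta|=m}\lambda^\beta q_\beta .$$

Thus $\mathcal X$ is permanental with kernel $K$ if and only if

$$\mathbf E\sum_{A\subset\mathcal X}f(A)=\sum_\beta\lambda^\beta\,\mathbf Ef(\mathcal Z_\beta)\qquad\text{for all test functions }f\ge0. \tag{12}$$

**Existence and mixing.** Sum over subsets of labels as in (8), using (11). This gives

$$\mathbf E\sum_{A\subset\mathcal Z_\alpha}f(A)=\sum_\beta\Big(\prod_k\binom{\alpha_k}{\beta_k}\Big)\mathbf Ef(\mathcal Z_\beta).$$

Average over $\alpha=\gamma$, noting that $\mathbf E|\gamma|=\sum_k\lambda_k<\infty$. For small $s$ we have $\mathbf E(1+s)^{\gamma_k}=(1-\lambda_ks)^{-1}$, so $\mathbf E\binom{\gamma_k}{b}=\lambda_k^b$. By independence, $\mathcal Z_\gamma$ satisfies (12).

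**Uniqueness.** The analogue of (9) can be infinite, so we use generating functions instead. Suppose that $\mathcal X$ satisfies (12), and choose $\varepsilon>0$ with $\varepsilon\sum_k\lambda_k<1$. Taking $f(A)=\varepsilon^{|A|}$ gives

$$\mathbf E(1+\varepsilon)^{\mathcal X(\Lambda)}=\prod_k(1-\varepsilon\lambda_k)^{-1}<\infty .$$

For disjoint Borel sets $D_1,\dots,D_r$, the function $\mathbf E\prod_iz_i^{\mathcal X(D_i)}$ is therefore holomorphic on the polydisc $|z_i|<1+\varepsilon$. Its values on the real cube $(1,1+\varepsilon)^r$ are given by (12), with

$$f(A)=\prod_{x\in A}\sum_i(z_i-1)\mathbf 1_{D_i}(x).$$

These values determine its coefficients. So (12) determines the joint law of the counts in disjoint sets, and $\mathcal X\overset d=\mathcal Z_\gamma$. $\square$

**Remark 9.** Corollary 7 also holds for these processes, with $\gamma_k$ independent copies of $\xi_k$ for each $k$. Indeed, assume (10) and integrate each $y_u$ over $h^{-1}(B_u)$. If $u$ has type $k$, row $u$ becomes $\mathbf P(h(\xi_k)\in B_u)$ times the indicator of the columns of type $k$. The permanent is then $\alpha!$ times the product of these probabilities, and the rest of the proof is unchanged. When $h$ records the cell of a partition, this gives the multinomial description of the counts in [4, Theorem 12].
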